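# How much randomness makes the clockwork best-response dynamic fail?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heinrich et al. showed that players who best-respond in a fixed cyclic order almost never reach a pure Nash equilibrium of a large game with i.i.d. payoffs. We determine how far this extends to payoffs that are independent but otherwise arbitrary. We bound the convergence probability in terms of the size of the game, the randomness of its best responses, and its expected number of equilibria. For equal action sets, with either many players or many actions, we construct games that attain the exponent of the bound. Two thresholds emerge. With many players and a fixed number of actions, the dynamic fails if a fraction above one half of the players have i.i.d. payoffs, however the other payoffs are fixed. If the expected number of equilibria is bounded, a fraction above one third suffices. Both constants are optimal. In particular, just below one third there are games with asymptotically Poisson(1) many equilibria in which, with high probability, the dynamic converges from every initial profile whenever an equilibrium exists.

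## 1. Introduction

In the *clockwork* best-response dynamic, the players take turns in a fixed cyclic order, and each mover chooses her best response to the current actions of the others. Heinrich et al. (2023) studied this process in games with $n$ players, $m$ actions each, and i.i.d. payoffs. They proved that it reaches a pure Nash equilibrium with probability $1/\sqrt q$, up to factors polynomial in $n$ and $\log q$, where $q=m^{n-1}$. Yet about 63% of large games have such an equilibrium (Rinott and Scarsini, 2000). Their proof relies on every best response being uniformly distributed, which leaves no room for structure in the game. We ask how much of this randomness the conclusion needs.

The i.i.d. model has been studied in detail. Clockwork convergence from all initial profiles is rare (Wiese and Heinrich, 2022). With many players and two actions, a random order of play almost always finds an equilibrium if there is one (Amiet et al., 2021). Johnston et al. (2023, 2026) determined how often every non-equilibrium profile has a best-response path to every equilibrium. Other work introduces dependence between the players' payoffs (Mimun et al., 2024; Ashkenazi-Golan et al., 2025; Karelas et al., 2026). We keep independence, and instead let the distribution of a payoff depend in any way on the player and the profile. This is in the spirit of semi-random models (Blum and Spencer, 1995) and smoothed analysis (Spielman and Teng, 2004). We know of no earlier bound for the clockwork dynamic in this generality.

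An example shows what can change. Give $k$ *ordinary* players i.i.d. payoffs, and let a designer fix the other players' payoffs in advance. Each profile at which all the designed players are content is an equilibrium with probability $m^{-k}$. To have one equilibrium on average, the designer can afford $m^k$ such profiles, and the dynamic must then visit a good share of them. The ordinary players take about $m^k$ rounds to land on any prescribed actions, so the search lasts about $m^{2k}$ rounds. To keep it from cycling, the designed players can run a counter, so that the ordinary players keep facing new subgames. This takes about $2k$ designed players. The plan therefore works when $k$ is a little below $n/3$.

We show that no design does essentially better. Let $r$ be the analogue of $q$ that counts only the randomness in the best responses; in the example, $r=m^{k-1}$. Let $Z$ be the expected number of pure equilibria. Theorem 1 bounds the convergence probability by
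$$
\sqrt{\frac Zr}\left(1+\frac{\sqrt q}{r}\right),
$$
up to a factor of order $n\log q$. The first term gives the order found by Heinrich et al., whose model has $r=q$ and $Z=1$. The second term is the most that can be gained by steering the dynamic. Theorems 2 and 3 show that both terms are attained, up to factors $q^{o(1)}$, with many players and also with many actions.

We take two devices from Heinrich et al.: coupling the dynamic with a memoryless walk, and conditioning on a given profile being an equilibrium. Their walk produces independent uniform environments, so the classical birthday problem applies. Pemantle (2004) treats a closely related uniform model. Our walk is a Markov chain that may be reducible or mix arbitrarily slowly, so the birthday theorem of Kim et al. (2010), which needs control of mixing and of the stationary distribution, does not apply. Our main tool, Lemma 3, is a birthday inequality that assumes only an upper bound on the transition probabilities. As for the examples, the use of best-responding players to carry out a computation is familiar from hardness proofs (e.g. Mirrokni and Skopalik, 2009). Here it has to be done with almost no wasted space.

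Section 2 sets out the model. Section 3 states the upper bound and the matching examples, and then identifies the level of payoff noise that defeats the clockwork dynamic in every many-player game with payoffs in $[0,1]$. All proofs are in the appendix.

## 2. Best-response dynamics in games

### 2.1. Games

There are $n\ge2$ players. Player $i$ has action set $[m_i]=\{1,\dots,m_i\}$, where $m_i\ge2$, and receives payoff $U_i(\mathbf a)$ at the action profile $\mathbf a$. An *environment* for $i$ is a list $\mathbf a_{-i}$ of actions of the other players. We consider games in which $i$ has a unique best response $B_i(\mathbf a_{-i})$ to each environment. A profile is a *pure Nash equilibrium* (PNE) if $a_i=B_i(\mathbf a_{-i})$ for all $i$. Put
$$
\mu=\prod_i m_i,\qquad q=\min_i\prod_{j\ne i}m_j .
$$

### 2.2. The clockwork dynamic

Play starts at an initial profile and proceeds in *rounds*. In each round, players $1,\dots,n$ take one *turn* each, in that order. At her turn, a player *meets* the current environment and plays her best response to it. The dynamic *converges* if it reaches a PNE.

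### 2.3. Independent random games

In an *independent random game*, the payoffs $U_i(\mathbf a)$ are mutually independent and best responses are almost surely unique. Constant payoffs are allowed. A player is *ordinary* if her payoffs are i.i.d. and atomless. The initial profile is fixed, or is drawn independently of the game. We write
$$
P=\Pr[\text{the clockwork dynamic converges}],\qquad Z=\mathbb E[\#\mathrm{PNE}].
$$
As is usual for weak random sources (Chor and Goldreich, 1988), we measure randomness by the largest atom:
$$
\beta_i=\max_{\mathbf a}\Pr[B_i(\mathbf a_{-i})=a_i],\qquad r=\min_i\prod_{j\ne i}\frac1{\beta_j}.
$$
Thus $1\le r\le q$, and $r=q$ when all players are ordinary.

The best responses of an independent random game are independent. Conversely, any distributions for them can be realized. To make an action the best response with probability $p$, give it payoff $\xi^{1/p}$ if $p>0$ and $-\xi$ if $p=0$, using a separate uniform $\xi\in[0,1]$ for each payoff. We therefore describe examples by their best responses.

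Asymptotic statements assume that $m_i=m$ for all $i$. In the *many-player regime*, $m\ge2$ is fixed and $n\to\infty$. In the *many-action regime*, $n\ge2$ is fixed and $m\to\infty$.

## 3. Theoretical results

Our point of departure is the following bound.

**Proposition 1** (Heinrich et al., 2023). *If all players are ordinary, then*
$$
\frac1{4\sqrt{nq}}\le P\le\frac{6n\sqrt{\log q}}{\sqrt q}.
$$

### 3.1. The upper bound

**Theorem 1.** *Every independent random game satisfies*
$$
P\le n\sqrt{\frac Zr}\left(4+\frac{10\sqrt q\,\log\mu}{r}\right).
$$
*Moreover $Z\le q/r$, so the bound remains true with $\sqrt q/r$ in place of $\sqrt{Z/r}$.*

For ordinary players with equal action sets this gives $P\le19n/\sqrt q$, so the generality costs nothing in the original model. The next corollary shows how much less randomness is enough.

**Corollary 1.** *Consider independent random games that satisfy one of the following conditions.*

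*(a) In the many-player regime, at least $\theta n+2\log_m n$ players are ordinary.*

*(b) In the many-action regime, $\beta_i\le m^{-\theta}/\log m$ for all $i$.*

*If $\theta=1/2$, then $P\to0$. If $\theta=1/3$ and $Z$ is bounded, then $P\to0$.*

### 3.2. Matching examples

The constant $1/3$ cannot be lowered. Just below it, the number of equilibria can have the same limiting distribution as in the i.i.d. model, while the clockwork dynamic almost never misses one that exists.

**Theorem 2.** *There are independent random games of each of the following kinds.*

*(a) In the many-player regime, $\lfloor n/3-\log_m n\rfloor$ players are ordinary and the others have constant payoffs.*

*(b) In the many-action regime, $\beta_i\le1/\lfloor m^{1/3}/\log m\rfloor$ for all $i$.*

*In both cases, $\#\mathrm{PNE}$ converges in distribution to $\mathrm{Poisson}(1)$, and with probability tending to one either there is no PNE or the clockwork dynamic converges from every initial profile. In particular, $P\to1-1/e$.*

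Corollary 1 and Theorem 2 locate the critical number of ordinary players to within $O(\log n)$. Part (b) shows that the threshold does not depend on some players being deterministic.

The same constructions match Theorem 1 for all polynomial growth rates of $r$ and $Z$. For $0\le h\le1$ and $0\le z\le1-h$, define
$$
\gamma(h,z)=\begin{cases}(h-z)/2 & \text{if } h\ge1/2,\\[2pt] \max\{0,\,(3h-1-z)/2\} & \text{if } h\le1/2.\end{cases}
$$
Larger values of $z$ need not be considered, because $Z\le q/r$.

**Theorem 3.** *Fix such $h$ and $z$, and either regime. Consider sequences of independent random games with $r\ge q^{h-o(1)}$ and $Z\le q^{z+o(1)}$.*

*(i) Every such sequence has $P\le q^{-\gamma(h,z)+o(1)}$.*

*(ii) Some such sequence has $P\ge q^{-\gamma(h,z)-o(1)}$, for any initial profile. If $h<1/2$ and $z>\max\{0,3h-1\}$, it can be chosen so that $P\to1$.*

*The examples have at least $(h-o(1))n$ ordinary players in the many-player regime, and $\beta_i\le m^{-h+o(1)}$ for all $i$ in the many-action regime.*

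Taking $z=1-h$ shows that the constant $1/2$ in Corollary 1 is also optimal. For $1/3<h<1/2$, the dynamic can succeed, and the smallest expected number of equilibria that permits this is $q^{3h-1+o(1)}$.

### 3.3. Perturbed games

The threshold at one half also appears without any counters. Take a *base game* with payoffs in $[0,1]$, and add i.i.d. noise from a fixed atomless distribution to every payoff. For independent samples $\xi_1,\dots,\xi_m$ of the noise, put
$$
\beta=\Pr\bigl[\,1+\xi_1>\max\{\xi_2,\dots,\xi_m\}\,\bigr].
$$

**Theorem 4.** *Consider the many-player regime.*

*(i) If $\beta<1/\sqrt m$, then $P\to0$ exponentially in $n$, uniformly over base games.*

*(ii) If $\beta>1/\sqrt m$, then $P\to1$ for the base game in which every player receives $1$ if $\sum_i a_i\equiv0\pmod m$ and $0$ otherwise.*

For Gumbel noise of scale $s$ we have $\beta=e^{1/s}/(e^{1/s}+m-1)$, so the critical scale is $1/\log(1+\sqrt m)$.

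We have not determined the critical noise level when $Z$ is also required to be bounded. Nor do we know whether the logarithm in Theorem 1 is necessary.

## Appendix A. Proofs

Inner products and norms are Euclidean.

### A.1. Proof of Theorem 1

For an environment $x$ of player $i$, let $\pi_i(x)$ be the probability that she ever meets $x$, and let
$$
\sigma_i(x)=\sum_{a\in[m_i]}\Pr[(a,x)\text{ is a PNE}].
$$
The theorem follows from two lemmas, which we prove in Section A.2.

**Lemma 1.** $\ \max_i\langle\sigma_i,\pi_i\rangle\le P\le\sum_i\langle\sigma_i,\pi_i\rangle$.

**Lemma 2.** *For every $i$, $\ \|\pi_i\|\le4+10\sqrt q\,(\log\mu)/r$.*

*Proof of Theorem 1.* By independence,
$$
\sigma_i(x)\le\sum_a\Pr[B_i(x)=a]\prod_{j\ne i}\beta_j\le\frac1r .
$$
Also $\sum_x\sigma_i(x)=Z$, so $\|\sigma_i\|^2\le Z/r$. The two lemmas and the Cauchy–Schwarz inequality now give the bound. A player with the most actions has $q$ environments, so $Z\le q/r$. ∎

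*Proof of Corollary 1.* We have $r\ge q^\theta\psi$, where $\psi=n^2/m$ in case (a) and $\psi=\log m$ in case (b). In both cases $n=o(\psi)$ and $n\log\mu=O(\psi)$. For $\theta=1/2$, Theorem 1 gives
$$
P\le\frac{4n}\psi+\frac{10n\log\mu}{\psi^2}\to0 .
$$
For $\theta=1/3$, it gives $P\le\sqrt Z\,\bigl(4nq^{-1/6}+10n(\log\mu)\psi^{-3/2}\bigr)$, which tends to zero if $Z$ is bounded. ∎

### A.2. Lemmas

*Proof of Lemma 1.* For a profile $\mathbf a$, let $H_{\mathbf a}$ be the event that some player $i$ at some time meets $\mathbf a_{-i}$. The dynamic converges to $\mathbf a$ exactly when $H_{\mathbf a}$ occurs and $\mathbf a$ is a PNE.

Whether $\mathbf a$ is a PNE depends only on the $n$ best responses $B_i(\mathbf a_{-i})$. None of these is consulted before $H_{\mathbf a}$ occurs, so $H_{\mathbf a}$ is determined by the other best responses and the initial profile. Hence
$$
P=\sum_{\mathbf a}\Pr[\mathbf a\text{ is a PNE}]\,\Pr[H_{\mathbf a}].
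$$
Now use $\max_i\pi_i(\mathbf a_{-i})\le\Pr[H_{\mathbf a}]\le\sum_i\pi_i(\mathbf a_{-i})$. ∎

We next describe the coupling. The *walk* starts at the same profile as the dynamic and uses the same order of play. Whenever player $i$ meets an environment $x$ in the walk, she plays a new independent sample from the distribution of $B_i(x)$.

A *repeat* is a turn at which the mover meets an environment that she has met before. Reveal each best response when the dynamic first needs it. This couples the dynamic and the walk so that they agree on all moves before the first repeat.

Call a repeat *short* if the mover met the environment one round earlier, and *long* if she met it two or more rounds earlier. In a short repeat, all the other players have kept their actions since the mover last best-responded. So **if the first repeat is short, the dynamic converges**.

In the walk, the environments that player $i$ meets at her successive turns form a time-homogeneous Markov chain. To produce a given environment, each of the other $n-1$ players must draw a specified action. The transition probabilities therefore satisfy
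$$
K(x,y)\le\prod_{j\ne i}\beta_j\le\frac1r. \tag{1}
$$

**Lemma 3.** *Let $(Y_t)_{t\ge0}$ be a Markov chain with respect to a filtration $(\mathcal F_t)$, on a set of $N\ge2$ states, with all transition probabilities $K(x,y)$ at most $1/r\le1$. Let $T\ge1$ be a stopping time such that $Y_0,\dots,Y_{T-1}$ are distinct. Write $K_x=K(x,\cdot)$ and $V=\sum_{t<T}K_{Y_t}$. Then*
$$
\mathbb E\|V\|^2\le8+\frac{10\log N}{r}\,\mathbb ET
\qquad\text{and}\qquad
\mathbb ET\le\sqrt{8N}+\frac{10N\log N}{r}.
$$

*Proof.* Put $H_t=\sum_{u=1}^tK(Y_t,Y_u)$. On the event $\{t<T\}$, this is the conditional probability given $\mathcal F_t$ that $Y_{t+1}\in\{Y_1,\dots,Y_t\}$, which would force $T=t+1$. Therefore
$$
\mathbb E\sum_{t<T}H_t\le1. \tag{2}
$$

We want to compare $H_t$ with $\sum_{u<t}\langle K_{Y_t},K_{Y_u}\rangle$. Since $Y_t$ depends on the earlier states, we make the comparison for all of its possible values at once.

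Fix a state $x$. The variable $rK(x,Y_{u+1})$ lies in $[0,1]$, and its conditional mean given $\mathcal F_u$ is $r\langle K_x,K_{Y_u}\rangle$. As $e^{-v}\le1-v/2$ for $v\in[0,1]$, the process
$$
M_t^x=\exp\Bigl(\frac r2\sum_{u<t}\langle K_x,K_{Y_u}\rangle-r\sum_{u=1}^tK(x,Y_u)\Bigr)
$$
is a nonnegative supermartingale with $M_0^x=1$. Let $\Delta=\max_x\sup_t\log M_t^x$. The maximal inequality and a union bound give $\Pr[\Delta>v]\le Ne^{-v}$. Hence $\mathbb E(\Delta-2\log N)_+\le1/N$, and since $T\le N$,
$$
\mathbb E[T\Delta]\le2(\log N)\,\mathbb ET+1. \tag{3}
$$

Taking $x=Y_t$ in the definition of $\Delta$ gives
$$
\sum_{u<t}\langle K_{Y_t},K_{Y_u}\rangle\le2H_t+\frac{2\Delta}r .
$$
Also $\|K_x\|^2\le1/r$ for every $x$. Expanding the square, we obtain
$$
\|V\|^2\le\frac Tr+4\sum_{t<T}H_t+\frac{4T\Delta}{r}.
$$
The first claim follows from (2) and (3), using $r\ge1$ and $2\log N\ge1$.

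The entries of $V$ sum to $T$, so $T^2\le N\|V\|^2$. Thus $(\mathbb ET)^2\le8N+10N(\log N)\,\mathbb ET/r$, which implies the second claim. ∎

*Proof of Lemma 2.* In the dynamic, the current mover and her environment determine the next mover and environment. So nobody meets a new environment after the first repeat.

Let $T_i$ be the number of turns that $i$ takes strictly before the first repeat. Let $Y_t$ be her environment at her $(t+1)$st turn in the walk, and let $\mathcal F_t$ be the history up to the start of that turn. Then $T_i\ge1$ is a stopping time. The environments that $i$ meets in the dynamic are exactly $Y_0,\dots,Y_{T_i-1}$, and they are distinct. By (1), Lemma 3 applies.

Any two of the $T_i$ differ by at most one. Applying the second part of Lemma 3 to a player with $q$ environments, we find that for every $i$,
$$
\mathbb ET_i\le4\sqrt q+\frac{10q\log\mu}{r}.
$$
Put $w=\sqrt q\,(\log\mu)/r$. The first part of Lemma 3, applied to player $i$, gives
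$$
\mathbb E\|V\|^2\le8+40w+100w^2\le(3+10w)^2 .
$$
Finally,
$$
\pi_i(x)\le\Pr[Y_0=x]+\sum_{t\ge0}\Pr[t<T_i,\ Y_{t+1}=x]=\Pr[Y_0=x]+\mathbb EV(x).
$$
Hence $\|\pi_i\|\le1+\|\mathbb EV\|\le4+10w$. ∎

### A.3. The two constructions

A best response cannot depend on the mover's own action, so she must recover any stored information from the others. One check digit is enough for this.

A *register* consists of $l+1\ge2$ players who hold digits $x_1,\dots,x_{l+1}\in\mathbb Z_c$ and move in that order. It is *valid* if the digits sum to zero. Put $\hat x_1=-(x_2+\dots+x_{l+1})$. The *value* of the register, valid or not, is the residue modulo $c^l$ whose base-$c$ digits are $\hat x_1,x_2,\dots,x_l$, least significant first.

**Lemma 4.** *For each of the operations "keep", "add one" and "clear", there are rules that give each player's digit as a function of the other digits and have the following properties. After one pass, the register is valid and the operation has been applied to its value. The last player's rule is the same for all three operations. Under "keep" and "add one", each player can determine the old and new values from the operation and the digits she sees.*

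*Proof.* The last player always makes the sum zero. To clear, the others play $0$.

For the other two operations, consider player $j\le l$. She sees the first $j-1$ new digits. These determine the new value modulo $c^{j-1}$, and hence the first $j-1$ digits of the old value. She also sees the old digits $x_{j+1},\dots,x_{l+1}$, so the zero-sum relation gives her the remaining digit of the old value. She plays the $j$th digit of the new value. The last player sees the new value directly. ∎

Both constructions divide play into *stages*, which are numbered by a register with $S$ values. Within a stage, the players wait for a *successful* round, counting their attempts as they go. A success erases the count and leads to a possible equilibrium. The first failure after a success ends the stage.

**Construction A (many players).** Players $1,\dots,k$ are ordinary; write $\mathbf y$ for their actions. The next players form the *stage register*, with value $s\in\mathbb Z_S$. The remaining players form the *attempt register*, with value $\ell\in\mathbb Z_L$. Both registers have base $m$, so $SL=m^{n-k-2}$. Fix a nonempty proper subset $W$ of $[m]^k$. The registers follow two rules.

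- If $\mathbf y\in W$, the stage register keeps its value and the attempt register clears.
- If $\mathbf y\notin W$, the stage register adds one if $\ell=0$ and keeps its value otherwise. The attempt register adds one.

The information that selects an operation is visible to the register concerned and does not change during its pass. So Lemma 4 provides the best responses.

A round *succeeds* if the ordinary players end it in $W$, and *fails* otherwise. A stage ends with each failed round that starts with $\ell=0$. Its *number* is the value of $s$ at the start of its rounds. It is *full* if it starts with $\ell=1$, and it *overflows* if it begins with $L-1$ failures. The *test turns* of an ordinary player are her turns with $\ell=0$. Those of any other player are her turns in successful rounds. We have $r=m^{k-1}$, and we put
$$
\kappa=\frac{|W|}{m^k},\qquad\sigma=m^{-k},\qquad\delta=q\,e^{-\kappa(L-1)}.
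$$

**Construction B (many actions).** Here every player is random, so the count has to be erased gradually while a success is under way.

Fix integers $b,c\ge2$ with $D=\lfloor m/(3bc)\rfloor\ge2$, a number $\omega\in[1/b,1)$, and a set $W\subseteq[b]$ of size $\lceil\omega b\rceil$. An action of player $j$ consists of a label in $[b]$, a flag in $\{\mathsf{yes},\mathsf{retry},\mathsf{next}\}$, a counter $d_j\in\mathbb Z_D$, and a digit in $\mathbb Z_c$. Any surplus actions are never best responses, and the other players read them as one fixed action of this form.

The digits of all $n$ players form the stage register, so $S=c^{n-1}$. It adds one if player $n$ shows $\mathsf{next}$, and keeps its value otherwise. By Lemma 4, player $n$ does not need to know which operation applies. The rest of player $j$'s best response is drawn as follows, independently for each environment.

1. Suppose that players $1,\dots,j-1$ all show $\mathsf{yes}$.
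   - If $j=n$, she shows $\mathsf{yes}$, sets $d_n=0$, and takes a uniform label in $[b]$.
   - If $j<n$, then with probability $\omega$ she shows $\mathsf{yes}$, sets $d_j=0$, and takes a uniform label in $W$. Otherwise she sets $d_j=1+\sum_{l>j}d_l$ and takes a uniform label in $[b]$; her flag is then $\mathsf{next}$ if player $n$ shows $\mathsf{yes}$, and $\mathsf{retry}$ if not.
2. Otherwise, let $i<j$ be the first player who does not show $\mathsf{yes}$. Player $j$ copies the flag of $i$, sets $d_j=d_i-\sum_{l>i,\,l\ne j}d_l$, and takes a uniform label in $[b]$.

A round *succeeds* if all players show $\mathsf{yes}$ at its end. Its *depth* is then $n$; otherwise its depth is the first player who does not show $\mathsf{yes}$. Substituting the first rule into the second gives
$$
\text{a round of depth } i<n \text{ adds one to } d_{i+1} \text{ and leaves } d_{i+2},\dots,d_n \text{ unchanged.} \tag{4}
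$$

A stage ends with each round after which player $n$ shows $\mathsf{next}$. Its *number* is the value of the register at the end of its rounds. It is *full* if player $n$ shows $\mathsf{next}$ at its start. It *overflows* if, for some $i<n$, its initial run of failures contains $D$ rounds of depth $i$ with no deeper round between them. The *test turns* of a player $j<n$ are her turns at which player $n$ shows $\mathsf{yes}$. Those of player $n$ are her turns in successful rounds. We have $\beta_i\le1/b$ for all $i$, so $r\ge b^{n-1}$, and we put
$$
\kappa=\omega^{n-1},\qquad\sigma=\Bigl(\frac{\omega}{|W|}\Bigr)^{n-1},\qquad\delta=q\,e^{-\omega(D-1)}.
$$
Note that $(2b)^{1-n}\le\sigma\le b^{1-n}$.

**Common properties.** In either construction, a *candidate* is an environment that player $n$ can meet in a successful round. The following facts about the walk are immediate from the rules, for any initial profile.

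- Rounds succeed independently with probability $\kappa$.
- Consecutive stages have consecutive numbers, and every stage after the first is full. A full stage that does not overflow consists of zero or more failures, a nonempty run of successes, and one final failure.
- Whether a turn is a test turn is known when it starts. A player's test turns within a stage lie in consecutive rounds, and all of these rounds except possibly the last are successful. She has at least $a$ test turns in a given stage with probability at most $\kappa^{a-1}$.

**Lemma 5.** *Both constructions have the following properties.*

*(i) At every PNE, the environment of player $n$ is a candidate. Each candidate $x$ has $\sigma_n(x)=\sigma$, and $Z=S\kappa$. If $|W|=1$, there is one candidate for each stage number, and $\#\mathrm{PNE}$ is $\mathrm{Binomial}(S,\kappa)$.*

*(ii) The probability that one of the first $S$ stages of the walk overflows is at most $\delta$.*

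*(iii) Suppose that none of these stages overflows. If a player meets the same environment at two turns within them, then both are test turns of the same stage.*

*Proof for Construction A.* (i) At a PNE, a round changes nothing, so the attempt register cannot be adding one. Thus $\mathbf y\in W$, the attempt register holds only zeros, and the stage register is valid. There are $S|W|$ such profiles, one for each candidate. Each is a PNE exactly when the $k$ ordinary players are best-responding, which has probability $m^{-k}$. Profiles with different values of $s$ involve different random best responses, which gives the binomial law.

(ii) The probability is at most $S(1-\kappa)^{L-1}\le\delta$.

(iii) Within a stage, $\ell$ increases until it becomes $0$, and all later rounds of the stage start with $\ell=0$. An ordinary player sees $(s,\ell)$, so the claim holds for her.

Any other player sees whether the round has succeeded. If it has failed, Lemma 4 shows that her environment determines the pair $(s,\ell)$ at the start of the round. Different failed rounds in the first $S$ stages start with different pairs. If the round has succeeded, her turn is a test turn and her environment determines $s$. ∎

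*Proof for Construction B.* (i) By (4), a round that changes nothing is successful. So at a PNE all flags are $\mathsf{yes}$, all counters are zero, the register is valid, and players $1,\dots,n-1$ have labels in $W$. There are $S|W|^{n-1}$ candidates. Given player $n$'s best response to one of them, each other player is best-responding independently with probability $\omega/|W|$. This gives $\sigma_n(x)=\sigma$ and $Z=S\kappa$. Two different valid registers differ in at least two digits, so the corresponding profiles involve different best responses. This gives the binomial law.

(ii) By induction on $i$, a sequence of failures of depth at most $i$ with no overflow has length at most $D^i-1$. So if a stage overflows, it does so within its first $D^{n-1}$ rounds. After a round of depth $i<n$, the next $D-1$ rounds of depth at least $i$ all have depth exactly $i$ with probability $(1-\omega)^{D-1}$. A union bound gives $SD^{n-1}(1-\omega)^{D-1}\le\delta$.

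(iii) By Lemma 4, a player's environment determines the stage number. It also shows whether the turn is a test turn. Suppose, then, that player $j$ meets the same environment at two non-test turns, in rounds $\alpha<\alpha'$ of one stage. Rounds $\alpha,\dots,\alpha'-1$ belong to the initial run of failures of that stage. For $j<n$, this is because all her turns after a successful round of the stage are test turns. For $j=n$, it is because she can see the flag $\mathsf{next}$ only in the last round of the stage, so she sees $\mathsf{retry}$ in both rounds.

Let $i$ be the first player before $j$ who does not show $\mathsf{yes}$ in this environment, or let $i=j$ if there is none. Both rounds have depth at least $i$, and so $i<n$. The environment determines the values of $d_{i+1},\dots,d_n$ at the start of the round. If $i=j$, they are visible. If $i<j$, rule 2 determines their values at the end of the round, and (4) can be undone.

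Now let $i'\ge i$ be the greatest depth among rounds $\alpha,\dots,\alpha'-1$. By (4) and the absence of overflow, these rounds add between $1$ and $D-1$ to $d_{i'+1}$. So rounds $\alpha$ and $\alpha'$ start with different values of $d_{i'+1}$, a contradiction. ∎

### A.4. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Take $|W|=1$.

For (a), use Construction A with $k=\lfloor n/3-\log_m n\rfloor$ and $S=m^k$. Then $\kappa L=m^{n-3k-2}\ge n^3/m^2$.

For (b), use Construction B with $b=c=\lfloor m^{1/3}/\log m\rfloor$ and $\omega=1/b$. Then $\omega D\ge(\log m)^3/3-1$.

In both cases $S\kappa=1$, $S\to\infty$ and $\mu\delta\to0$. Lemma 5(i) gives the Poisson limit.

Fix an initial profile, and suppose that none of the first $S$ stages of the walk overflows. By Lemma 5(iii), a long repeat in these stages can occur only at a third or later test turn of some player in one stage. Two consecutive successful rounds of that stage must come first. In both of them, player $n$ meets the stage's only candidate, so a short repeat has already occurred. Hence the first repeat in these stages, if there is one, is short.

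It follows that, with probability at least $1-\delta$, the dynamic either converges or completes $S$ stages without overflow. With probability at least $1-\mu\delta$, this holds for all initial profiles at once.

Take a game with this property, and suppose that the dynamic does not converge from some profile. Regard the profile at the start of its second stage as a new initial profile. From there the dynamic completes $S$ full stages without overflow. Each contains a success, and they have all $S$ stage numbers, so player $n$ meets every candidate. By Lemma 5(i), the dynamic would converge if the game had a PNE. So the game has none. ∎

*Proof of Theorem 3.* Part (i) follows from Theorem 1 and $P\le1$, because $n$ and $\log\mu$ are $q^{o(1)}$.

For (ii), first replace $h$ by $\max\{h,1/3\}$ and then $z$ by $\min\{z,h\}$. This only strengthens the requirements on the games. It preserves both $\gamma$ and the condition under which we claim $P\to1$. By continuity of $\gamma$ and a diagonal argument, we may further assume that
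$$
1/3<h<1,\qquad0<z<\min\{h,1-h\},
$$
and we may lose a factor $q^{\eta}$ in the lower bound, for an arbitrarily small fixed $\eta>0$.

Use Construction A with $k=\lfloor hn\rfloor$, or Construction B with $b=\lfloor m^h\rfloor$. Then $r\ge q^{h-o(1)}$ and $\sigma=q^{-h+o(1)}$. Choose the other parameters so that, up to factors $q^{o(1)}$,
$$
\begin{aligned}
S&=q^{(1-h+z)/2-\eta}, & \kappa&=q^{-(1-h-z)/2+\eta} &&\text{if } h<1/2,\\
S&=q^{z}, & 1-\kappa&=q^{-(h-z)/2+\eta} &&\text{if } h\ge1/2.
\end{aligned}
$$
These choices are possible for small $\eta$. In particular, in the first case $\kappa$ exceeds $q^{-h}$ by a positive power of $q$, because $3h-1+z>0$.

In both cases $S\to\infty$ and $Z=S\kappa=q^{z+o(1)}$. Also $S/\kappa\le q^{1-h-\eta}$ for large $q$. Hence $\kappa L$ in Construction A, and $(\omega D)^{n-1}$ in Construction B, are at least $q^{\eta-o(1)}$. So $\delta\to0$.

Put $N=S/(2(1-\kappa))$. Let $E$ be the event that the first $S$ stages of the walk contain no overflow, no long repeat, and at least $N$ successes. We claim that $\Pr[E]\to1$.

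Overflow has probability at most $\delta$. In its absence, the numbers of successes in stages $2,\dots,S$ are the lengths of the first $S-1$ runs of successes after the first stage. These lengths are independent geometric variables with mean $1/(1-\kappa)$ and variance at most $1/(1-\kappa)^2$. By Chebyshev's inequality, their sum is at least $N$ with probability tending to one.

By Lemma 5(iii), a long repeat without overflow means that, in some stage and for some $a\ge2$, a player's environment at her $(a+1)$st test turn equals her environment at one of her first $a-1$ test turns. Given the history up to the start of her $a$th test turn, this has probability at most $(a-1)/r$, by (1). The total probability is therefore at most
$$
nS\sum_{a\ge2}\kappa^{a-1}\,\frac{a-1}{r}=\frac{nS\kappa}{r(1-\kappa)^2}.
$$
This is at most $q^{z-h+o(1)}$ if $h<1/2$, and at most $q^{-2\eta+o(1)}$ if $h\ge1/2$. The claim follows.

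Suppose that $E$ occurs and the dynamic does not converge. Then the first $S$ stages contain no repeat, since the first one would be short. So the dynamic follows the walk through these stages, and player $n$ meets at least $N$ different candidates. Lemmas 1 and 5(i) give
$$
P\ge\langle\sigma_n,\pi_n\rangle\ge\sigma N\,(\Pr[E]-P),
\qquad\text{so}\qquad
P\ge\Pr[E]\,\frac{\sigma N}{1+\sigma N}.
$$
Up to factors $q^{o(1)}$, we have $\sigma N=q^{-(3h-1-z)/2-\eta}$ if $h<1/2$, and $\sigma N=q^{-(h-z)/2-\eta}$ if $h\ge1/2$. This proves the lower bound. If $h<1/2$ and $z>3h-1$, then $\sigma N\to\infty$ for small $\eta$, and so $P\to1$. ∎

### A.5. Proof of Theorem 4

An action can be a best response only if its noise, increased by one, exceeds the noise of every alternative. So $\beta_i\le\beta$ for all $i$, and $\sqrt q/r\le(\beta\sqrt m)^{n-1}$. Theorem 1 now gives (i).

For (ii), we may assume that $\beta<1$, since otherwise the first move reaches a PNE. Let $e_t\in\mathbb Z_m$ be the sum of all actions after the $t$th move of the walk. The variables $e_1,e_2,\dots$ are i.i.d. Each equals $0$ with probability $\beta$ and is otherwise uniform on the nonzero residues. Equivalently, each is set to $0$ with probability $\lambda=(m\beta-1)/(m-1)\in(0,1)$, and is otherwise uniform on $\mathbb Z_m$. A sum of $l$ of them therefore has largest atom
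$$
p_l=\frac1m+\Bigl(1-\frac1m\Bigr)\lambda^l .
$$
This decreases strictly from $p_1=\beta$ towards $1/m<\beta^2$. Fix $l_0\ge2$ with $p_{l_0}<\beta^2$.

Move $t\ge2$ changes the mover's action by $e_t-e_{t-1}$. So the player who makes move $t$ meets the same environment $l$ rounds later exactly when the $n$ independent sums
$$
\sum_{a=0}^{l-1}e_{t+j+an},\qquad j=0,\dots,n-1,
$$
are all equal. This has probability at most $p_l^{\,n-1}$.

Let $N=\lceil n\beta^{-n}\rceil$. The probability of a long repeat in the first $N+1$ rounds is at most
$$
n(N+1)\bigl(l_0\,p_2^{\,n-1}+N\,p_{l_0}^{\,n-1}\bigr),
$$
which tends to zero because $p_2<\beta$ and $p_{l_0}<\beta^2$.

On the other hand, with probability at least $1-e^{-n}$, one of the first $N$ rounds has $e_t=0$ throughout. Players $2,\dots,n$ keep their actions in that round, so player 1 has a repeat at her next turn. With probability tending to one, the first repeat is therefore short, and the dynamic converges. ∎

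## References

Amiet, B., A. Collevecchio, M. Scarsini, and Z. Zhong (2021). Pure Nash equilibria and best-response dynamics in random games. *Mathematics of Operations Research* 46.

Ashkenazi-Golan, G., D. Mergoni Cecchelli, and E. Plumb (2025). Simultaneous best-response dynamics in random potential games. arXiv:2505.10378.

Blum, A. and J. Spencer (1995). Coloring random and semi-random $k$-colorable graphs. *Journal of Algorithms* 19.

Chor, B. and O. Goldreich (1988). Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM Journal on Computing* 17.

Heinrich, T., Y. Jang, L. Mungo, M. Pangallo, A. Scott, B. Tarbush, and S. Wiese (2023). Best-response dynamics, playing sequences, and convergence to equilibrium in random games. *International Journal of Game Theory* 52. arXiv:2101.04222.

Johnston, T., M. Savery, A. Scott, and B. Tarbush (2023). Game connectivity and adaptive dynamics. arXiv:2309.10609.

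Johnston, T., M. Savery, A. Scott, and B. Tarbush (2026). Game connectivity and adaptive dynamics in many-action games. arXiv:2601.05965.

Karelas, G. N., G. Lugosi, and R.-R. Zhang (2026). Cycle structure of best-response dynamics in random bimatrix games. arXiv:2610.29153.

Kim, J. H., R. Montenegro, Y. Peres, and P. Tetali (2010). A birthday paradox for Markov chains with an optimal bound for collision in the Pollard Rho algorithm for discrete logarithm. *Annals of Applied Probability* 20.

Mimun, H. A., M. Quattropani, and M. Scarsini (2024). Best-response dynamics in two-person random games with correlated payoffs. *Games and Economic Behavior* 145.

Mirrokni, V. S. and A. Skopalik (2009). On the complexity of Nash dynamics and sink equilibria. *Proceedings of the 10th ACM Conference on Electronic Commerce*.

Pemantle, R. (2004). Cycles in random $k$-ary maps and the poor performance of random random number generation. arXiv:math/0404103.

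Rinott, Y. and M. Scarsini (2000). On the number of pure strategy Nash equilibria in random games. *Games and Economic Behavior* 33.

Spielman, D. A. and S.-H. Teng (2004). Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM* 51.

Wiese, S. C. and T. Heinrich (2022). The frequency of convergent games under best-response dynamics. *Dynamic Games and Applications* 12.
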